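\documentclass[aps,prx,onecolumn,nofootinbib,longbibliography]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,mathtools,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fr}{\mathfrak r}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fg}{\mathfrak g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\begin{document}

\title{Lindbladian Learning beyond the Nyquist Limit from Stroboscopic Pauli Responses}
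\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rigorous methods for learning a local Lindbladian $\cL$ rely on evolution times that are short compared with the inverse interaction strength. If the only available evolution is a repeatable gate $e^{T\cL}$ of long duration, the dynamics is sampled below the Nyquist rate, and even one qubit admits several generators. We show that locality reduces this ambiguity to symmetry. For every bounded-degree Lindbladian, and for most periods $T$ in any fixed window $[\tau,2\tau]$, repeated use of the gate yields local linear equations that $\cL$ satisfies and whose solutions all commute with $\cL$, up to controlled errors. Two learning algorithms follow. The first recovers an arbitrary local Lindbladian from a guess with error $\mathcal O(1/\tau)$, a radius that is optimal up to a constant. The second needs no guess if $\cL$ has no additional local symmetry and no local revival. We verify these conditions for fully anisotropic spin models with arbitrary nonvanishing one-qubit noise. On a lattice, learning one coefficient to accuracy $\epsilon$ takes $\epsilon^{-2-o(1)}$ shots, independently of the number $N$ of qubits. Learning all coefficients simultaneously takes $\epsilon^{-2}$ shots times a quasi-polynomial in $N$.
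\end{abstract}

\maketitle

\section{Introduction}

The Lindbladian of a quantum device records both its interactions and its noise, and local Lindbladians can now be learned from simple experiments~\cite{Franca,Ivashkov,Arad,Mobus,LTW,Song}. These protocols read the generator off the beginning of the evolution. In particular, Song, Zhang, Yuan and Wu~\cite{Song} and Lewis, Tang and Wright~\cite{LTW} show that a single evolution time $T$ suffices, provided that $T$ times the local interaction strength is below a small constant. The response map is then close to linear and can be inverted by a contraction.

Often the duration cannot be chosen this way. A processor exposes a calibrated operation that can be repeated but not shortened, and useful operations are far from the identity. This access model was recently used to learn a Lindbladian on a 156-qubit processor~\cite{IBM}. That work identifies the Nyquist threshold as the limit of its method, and the obstruction is real: the Hamiltonians $hZ$ and $(h+\pi/T)Z$ generate the same gate for every $T$. For a many-body gate the situation looks much worse. There are exponentially many eigenvalues whose logarithms must be chosen, and no convergent expansion selects among them. For closed systems one can search for the conserved energy~\cite{PCH}, but an open system generally conserves nothing.

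We use instead the fact that a generator commutes with its own gate. Two difficulties stand between this fact and an algorithm. First, noise such as amplitude damping makes each matrix element of the commutator depend on all the unknown coefficients. We cancel this dependence by running the gate until the system is nearly stationary on average, and then reinitializing one small patch. Second, commuting with $e^{T\cL}$ is weaker than commuting with $\cL$. We close this gap with a sampling theorem in which the bounded number of unknowns on the patch replaces the usual bound on frequency.

As a result, the Nyquist condition need only hold for the \emph{error of an initial guess}, whatever the strength of the generator. For generators without local symmetries or revivals it disappears altogether. Both statements hold on every bounded-degree interaction graph. They require no mixing, spectral gap, detailed balance, unitality or weak noise.

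\section{Learning Algorithm Outline}

We work in the Heisenberg picture on $N$ qubits, with
\begin{equation}
 \cL_x=\sum_{a=1}^M x_a\cL_a,\qquad \cL=\cL_\theta,\qquad \Phi_t=e^{t\cL}.
\end{equation}
Here $\{\cL_a\}$ is a known nonredundant Pauli--GKSL dictionary (Appendix~\ref{app:param}), and the unknown $\theta\in[-1,1]^M$ defines a valid Lindbladian. Each support $X_a$ has at most $s$ qubits, and each qubit lies in at most $d$ supports. Qubits that share a support are adjacent, and $B_R(v)$ is the ball of radius $R$ in this graph. We write $\cP_W$ for the Pauli strings supported in $W$, $E_W$ for the normalized partial trace over $W$, and $\ip QO=2^{-N}\Tr(QO)$.

\begin{problem}[Stroboscopic Lindbladian learning]\label{prob}
Fix any $\tau>0$. The learner knows a period $T\in[\tau,2\tau]$ and may apply the gate $\Phi_T$ repeatedly, with one-qubit Pauli preparations and measurements before, between and after applications. Given a nonempty set $U$ of qubits, estimate to additive error $\epsilon$ every $\theta_a$ whose support meets $U$.
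\end{problem}

Fix a qubit $v$, put $W=B_4(v)$, and let $P,Q\in\cP_{B_2(v)}$. The map $\cR_Q(O)=E_W(QO)$ describes replacing the input on $W$ by $Q/2^{|W|}$. For a state $\sigma$, viewed as a functional on observables, define the \emph{commutation responses}
\begin{equation}\label{eq:response}
 f_a(t)=\sigma\big(O_a(t)\big),\qquad
 O_a(t)=\cR_Q\Phi_t\cL_aP-[\cR_Q,\cL_a]\Phi_tP .
\end{equation}
They have three properties. First, $O_a(t)$ vanishes identically unless $a$ belongs to $\cA_v=\{a:X_a\cap W\ne\emptyset\}$. The size of $\cA_v$ is at most a constant $m=m(s,d)$, \emph{however large $t$ is}. Second, $[\Phi_t,\cL]=0$ gives
\begin{equation}\label{eq:sumrule}
 f(t)\cdot\theta=\sigma(\cL\cR_Q\Phi_tP),
\end{equation}
which is zero if $\sigma$ is stationary. Third, $O_a'(0)=\cR_Q[\cL,\cL_a]P+\cL_a\cR_Q\cL P$. Both $[\cL,\cL_a]P$ and $\cL P$ are supported in $W$, so $\cR_Q$ maps them to multiples of $I$, and $\cL_aI=0$. Hence, for every $\sigma$,
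\begin{equation}\label{eq:slope}
 f'(0)\cdot x=\ip Q{[\cL,\cL_x]P}.
\end{equation}

Only the values $f(T),f(2T),\dots$ can be measured. However, the functions $f(t)\cdot x$ form a space of dimension at most $m$. We prove that, for most $T$, the first $m$ samples control the slope at zero throughout such a space. The measured equations $f(kT)\cdot x\approx0$ therefore hold at $x=\theta$, and they force
\begin{equation}
 \zeta_v(x)=\max_{P,Q\in\cP_{B_2(v)}}\big|\ip Q{[\cL,\cL_x]P}\big|
\end{equation}
to be small. The procedure has three stages:
\begin{enumerate}
\item measure the commutation responses and the local Pauli matrix elements of $\Phi_T$;
\item take a guess with error $\mathcal O(1/\tau)$, or compute one from these data;
\item refine it by a response contraction that is projected onto the measured equations.
\end{enumerate}

\section{Experimental Response Estimation}\label{sec:exp}

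Let $W^+=B_5(v)$. Expanding the known local maps in Eq.~\eqref{eq:response} in the Pauli basis writes $f_a(kT)$ as a bounded real combination of a bounded number of quantities
\begin{equation}\label{eq:raw}
 \sigma\big(Q'\,E_{W^+}(Q''\,\Phi_{kT}P')\big),\qquad P',Q',Q''\in\cP_{W^+}.
\end{equation}
One shot estimates such a quantity as follows. Prepare a fixed product state and apply the gate a random number of times. Measure $Q'$ qubit by qubit, and reinitialize $W^+$ in a uniformly random element of a product eigenbasis of $Q''$. Apply the gate $k$ more times and measure $P'$. The product of the two outcomes and the prepared eigenvalue is an unbiased $\pm1$ estimator of Eq.~\eqref{eq:raw}, with $\sigma$ the average state after the random wait.

That state is nearly invariant under $\Phi_T$, but it need not be stationary for $\cL$: it could oscillate with period $T$. Appendix~\ref{app:measure} shows that this happens for few periods, even if the dynamics never mixes.

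Sometimes a stationary product state is known. Examples are the maximally mixed state for unital dynamics, and $|0\cdots0\rangle$ for exchange couplings with decay and dephasing. Taking it as $\sigma$ removes both the wait and the intermediate operations. Each shot is then a prepare--evolve--measure experiment with at most $m$ gates.

\section{Main Results}

The constants $c\in(0,1)$ and $p$ below depend only on $s$ and $d$, while $C$ may also depend on $\tau$. For $\epsilon,\delta\in(0,1)$, let $n$ be the number of qubits within distance $C+\log_2(1/\epsilon)$ of $U$, and set
\begin{equation}\label{eq:Gamma}
 \Gamma=\exp\big(C\log^p(2n/\delta)\big).
\end{equation}

\emph{Projected response contraction at a long period.---}If a trial generator $\cL_x$ commutes with $\cL$, then $\Phi_Te^{-T\cL_x}=e^{T\cL_{\theta-x}}$. The right side is a short-time evolution as soon as $T\|\theta-x\|_\infty$ is small. We replace $e^{-T\cL_x}$ by a polynomial $q(-T\cL_x)$ of constant degree and iterate
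\begin{equation}\label{eq:iteration}
 z_a=x_a+T^{-1}\mathsf C_a\big((\widehat\Phi-e^{T\cL_x})\,q(-T\cL_x)\big),
 \qquad x\leftarrow\Pi_{\cC}(z).
\end{equation}
Here $\widehat\Phi$ contains the measured matrix elements, $\mathsf C_a$ extracts the $a$th coefficient, and $\cC$ is the convex set of physical vectors near the guess that satisfy the measured equations.

\begin{theorem}\label{thm:calibration}
For every $\theta$ there is a set of periods of measure at most $\delta\tau$ such that the following holds for every other $T\in[\tau,2\tau]$. Given any $\theta^0$ with $\|\theta^0-\theta\|_\infty\le c/\tau$, Algorithm~1 of Appendix~\ref{app:alg} solves Problem~\ref{prob} with probability at least $1-\delta$. It uses at most $\Gamma/\epsilon^2$ shots, at most $\Gamma/\epsilon^2$ gates per shot, and $(\Gamma/\epsilon)^C$ classical operations.
\end{theorem}

For $\tau\le c$ one can take $\theta^0=0$. This is the short-time regime of earlier work.

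\emph{Learning without a guess.---}Call $\cL$ \emph{$\kappa$-rigid}, where $0<\kappa<1$, if the following two conditions hold at every qubit $v$.
\begin{enumerate}
\item[(R1)] \emph{No additional local symmetry.} For every $x\in\R^M$ there is $\lambda\in\R$ such that $|x_a-\lambda\theta_a|\le\kappa^{-1}\max_{u\in B_{1/\kappa}(v)}\zeta_u(x)$ whenever $X_a$ meets $B_1(v)$.
\item[(R2)] \emph{No local revival.} For each $t\in[c/2,c+4\tau]$, some one-qubit Pauli $P$ at $v$ has $\ip P{\Phi_tP}\le1-\kappa$.
\end{enumerate}
Under (R1), the measured equations determine the direction of $\cL$. We find its scale by continuing the gate backwards along that direction until it becomes the identity.

\begin{theorem}\label{thm:blind}
If $\cL$ is $\kappa$-rigid, the conclusion of Theorem~\ref{thm:calibration} holds with no initial guess. The constant $C$ then also depends on $\kappa$, which is given to the learner.
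\end{theorem}

Rigidity holds for an explicit family, with no randomness in the coefficients.

\begin{theorem}\label{thm:rigid}
Let all dictionary supports be vertices or edges of a connected triangle-free graph with at least three vertices. Suppose that each edge $e$ carries a Hamiltonian $H_e=\sum_{\mu,\nu=1}^3J^e_{\mu\nu}P_\mu\otimes P_\nu$, where $P_\mu$ are the Pauli matrices, and that the singular values of $J^e$ and their pairwise distances are at least $\gamma>0$. Let each vertex carry an arbitrary field and an arbitrary dissipator whose Kossakowski matrix has trace at least $\gamma$. Then $\cL$ is $\kappa$-rigid for some $\kappa=\kappa(\gamma,d,\tau)>0$. This remains true with two-qubit dissipators of strength below a threshold depending only on $\gamma$.
\end{theorem}

For example, XYZ models with distinct nonzero $|J_x|,|J_y|,|J_z|$, arbitrary fields and amplitude damping are covered on chains and on square, cubic and heavy-hex lattices.

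The resource bounds specialize as follows. For a bounded-range dictionary on $\mathbb Z^D$, a single site has $n=\mathcal O(\log^D(2/\epsilon))$. At fixed $\delta$ its coefficients cost $\epsilon^{-2-o(1)}$ shots and $\mathrm{poly}(1/\epsilon)$ total time, independently of $N$. This learns a translation-invariant generator completely. For a general lattice generator and uniformly random $T$, run the algorithm at every site with parameter $\delta^2/2$. By Markov's inequality, $N\epsilon^{-2-o(1)}$ shots then succeed at all but $\delta N$ sites with probability at least $1-\delta$. Finally, on any graph, $U=[N]$ gives all coefficients from $\epsilon^{-2}\exp(C\log^p(2N/\delta))$ shots.

\section{Discussion}

Short evolution times are not a basic requirement for Lindbladian learning. At a typical period, the ambiguity left by a long gate is confined to local symmetries of the generator, and coarse prior information resolves it.

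Several features of the theorems are unavoidable. Some periods must be excluded, because a qubit in a field of strength $\pi/T$ undergoes the identity gate whatever the direction of the field. Proposition~\ref{prop:lower} shows that $c$ cannot be replaced by $\pi$. It also shows that learning all coefficients can require $\Omega(N/\epsilon)$ gates, in contrast with the logarithmic dependence on $N$ at short times~\cite{LTW}.

Other features may be artifacts of the proof. The constants $C$ and $p$ are very large, and we make no claim of practicality. We have not obtained a bound polynomial in $N$ for all coefficients at once. Without a known stationary product state, the total number of gates scales as $\epsilon^{-4}$, apart from powers of $\Gamma$. Preparations and measurements are assumed to be ideal. Improving these points is left open.

\appendix

\section{Comparison with related work}\label{app:comparison}

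The rigorous Lindbladian algorithms of Refs.~\cite{Franca,Ivashkov,Arad,Mobus,LTW,Song} use times bounded by the inverse local strength. Our starting point is Ref.~\cite{Song}, from which we take the dictionary, the raw Pauli responses and the projected iteration. That iteration is related to those of Refs.~\cite{HKT,LTW}. The preconditioner and the measured constraint set in Eq.~\eqref{eq:iteration} are what make it contract at long periods.

The closest access model is that of van den Berg \emph{et al.}~\cite{IBM}, who fit and differentiate time series of a repeated gate and work below the Nyquist threshold. We additionally allow one intermediate reinitialization. Aliasing is a classical subject in system identification~\cite{Phillips,Yue} and has been studied for small open quantum systems~\cite{Parvaiz}. Deciding whether a general channel has a Lindblad logarithm is NP-hard~\cite{CEW}. We know of no earlier guarantee for general local Lindbladians at a fixed long period with cost subexponential in $N$.

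For Hamiltonians, Shin, Lee and Oh~\cite{SLO} avoid short times by querying arbitrary times above a minimum, so that small time differences remain available. Cedillo Vayson de Pradenne, Cotler and Huang~\cite{PCH} use one random long time and learn a generic Hamiltonian, up to scale, as its own conserved quantity. The random period and the static commutator gap in (R1) both have precedents in their work. Their algorithm is polynomial in $N$, uses one evolution per shot and does not need to know the time, so our results do not subsume theirs. Ours cover dissipative dynamics, recover the scale and have local cost independent of $N$. Theorem~\ref{thm:calibration} also needs no genericity.

Hansen and Scheinkman~\cite{HS} derived moment conditions for discretely observed Markov processes from stationarity and from commutation with the transition operator. Equation~\eqref{eq:sumrule} is a local quantum counterpart. Stationarity alone was used for Lindbladian learning in Ref.~\cite{Bairey}. Lemma~\ref{lem:local} collects standard cluster-expansion and Lieb--Robinson estimates~\cite{Song,Poulin}. Lemma~\ref{lem:cont} uses Barvinok's continuation method~\cite{Barvinok}, applied to quantum dynamics in Ref.~\cite{WA}. Lemma~\ref{lem:cartan} is a form of Cartan's estimate~\cite{Levin}.

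\section{Local Pauli--GKSL parameterization}\label{app:param}

For nonidentity Pauli strings $A,B$, let $\cD_{A,B}(O)=BOA-\frac12\{BA,O\}$. As in Ref.~\cite{Song}, each dictionary term has one of the forms
\begin{equation}\label{eq:terms}
 i[A,\cdot\,],\qquad \cD_{A,A},\qquad \tfrac12(\cD_{A,B}+\cD_{B,A}),\qquad \tfrac1{2i}(\cD_{B,A}-\cD_{A,B}).
\end{equation}
The dissipative coordinates of $x$ determine a Hermitian Kossakowski matrix $K(x)$. If $\cD_{A,A}$ is absent from the dictionary, positivity forces all dissipative coordinates involving $A$ to vanish, and we delete them. Trial vectors range over
\begin{equation}
 \Theta=\{x\in[-2,2]^M:K(x)\succeq0\}.
\end{equation}
Unless stated otherwise, $\|\cdot\|$ is the operator norm, and $C$ denotes constants depending on $s,d,\tau$ that may change from line to line. We use three facts.

\emph{(P1)} Each $\cL_a$ acts on $X_a$, annihilates $I$ and has completely bounded norm at most $2$. It maps a Pauli string $P$ to a real multiple of the Pauli string proportional to $R_aP$, where $R_a=A,\ I,\ BA,\ BA$ in the four cases.

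\emph{(P2)} For $x\in\Theta$ and $t\ge0$, the map $e^{t\cL_x}$ is a contraction. Keeping only the terms supported inside a given region produces another vector of $\Theta$, since it selects a principal submatrix of $K(x)$.

\emph{(P3)} For $v\in X_a$ there is a linear functional $\mathsf C_a$ of the matrix elements $\ip Q{\cG P}$, $P,Q\in\cP_{B_2(v)}$, such that
\begin{equation}
 \mathsf C_a(\cL_y)=y_a,\qquad |\mathsf C_a(\cG)|\le2\max_{P\in\cP_{B_2(v)}}\|\cG P\|.
\end{equation}
To construct it, let $F_{A,B}(\cG)$ be the average of $2^{-N}\Tr[(APB)^\dagger\cG P]$ over $P\in\cP_{B_2(v)}$. By Pauli orthogonality, this is the sum of the coefficients of $O\mapsto(A\otimes Z)O(B\otimes Z)$ in $\cG$, over Pauli strings $Z$ outside $B_2(v)$~\cite{Song}. Every support meeting $X_a$ lies in $B_2(v)$, so only $Z=I$ contributes for $\cG=\cL_y$ and the labels of term $a$. In the four cases of Eq.~\eqref{eq:terms}, take $\mathsf C_a$ to be $(F_{A,I}-F_{I,A})/2i$, $F_{A,A}$, $F_{B,A}+F_{A,B}$ and $-i(F_{B,A}-F_{A,B})$.

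\section{Local Taylor bounds and analytic continuation}\label{app:taylor}

A \emph{local generator} is a sum $\cG=\sum_S\cG_S$ over nonempty sets of diameter at most $2$, where $\cG_S$ acts on $S$ and annihilates $I$. Define
\begin{align}
 |\cG|&=\max_S\|\cG_S\|_{\rm cb},&
 |\cG|_v&=\max_S2^{-\dist(v,S)}\|\cG_S\|_{\rm cb},\\
 \|y\|_v&=\max_a2^{-\dist(v,X_a)}|y_a|,&
 N_v(O)&=\|O\|+\sum_i2^{\dist(v,i)}\|O-E_iO\|.
\end{align}
Then $|\cL_y|\le2d\|y\|_\infty$ and $|\cL_y|_v\le2d\|y\|_v$. The norm $\|y\|_U$ is defined in the same way, using distance from the set $U$.

\begin{lemma}[Local bounds]\label{lem:local}
There are constants $\Lambda=\Lambda(s,d)$ and $C_R=C_R(s,d)$ such that:
\begin{enumerate}
\item[(a)] If $O$ is supported in $B_R(v)$ and $1\le j\le k$, then
\[
 N_v(\cG_k\cdots\cG_1O)\le C_R\,k!\,\Lambda^k\|O\|\,|\cG_j|_v\prod_{i\ne j}|\cG_i|.
\]
For a factor $\cL_y$, one may use $\|y\|_\infty$ and $\|y\|_v$ in place of $|\cL_y|$ and $|\cL_y|_v$.
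\item[(b)] $\|\cG O\|\le C|\cG|_vN_v(O)$ for every $O$.
\item[(c)] $N_v(e^{t\cL_x}O)\le e^{16sdt}N_v(O)$ for $x\in\Theta$ and $t\ge0$.
\item[(d)] The commutator $\cB=[\cL_x,\cL_y]$ has a decomposition as a local generator in which $\|\cB_S\|_{\rm cb}\le C\max_{P,Q\in\cP_{B_2(u)}}|\ip Q{\cB P}|$ for every $u\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h$ bound both the size of a set of diameter at most $2$ and the number of such sets through a qubit. Expand the product into words. After $i$ factors, a word is supported on at most $|B_R(v)|+ih$ qubits of $B_{R+2i}(v)$, and the next factor must meet this support. So at most $h^{2k}2^{k+|B_R(v)|}k!$ words are nonzero. Using the weighted norm for one factor costs at most $2^{R+2k}$. Passing from the norm of a word to $N_v$ costs at most $1+2^{R+2k+1}(|B_R(v)|+kh)$. These factors, and $(2d)^k$, are absorbed into $C_R\Lambda^k$.

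(b) We have $\|\cG_SO\|=\|\cG_S(O-E_SO)\|\le\|\cG_S\|_{\rm cb}\sum_{i\in S}\|O-E_iO\|$. Sum over $S$.

(c) Put $O_t=e^{t\cL_x}O$ and $\eta_i(t)=\|O_t-E_iO_t\|$. The terms avoiding $i$ commute with $E_i$ and generate a contraction by (P2). Duhamel's formula and the estimate in (b) give
\[
 \eta_i(t)\le\eta_i(0)+8\sum_{a:\,i\in X_a}\sum_{j\in X_a}\int_0^t\eta_j(t')\,dt'.
\]
Sum with weights $2^{\dist(v,i)}\le2\cdot2^{\dist(v,j)}$ and apply Gr\"onwall's inequality.

(d) Let $\cB|_S$ be the map $O\mapsto E_{S^c}\cB(O\otimes I)$ on $S$, extended by the identity map elsewhere. It annihilates $I$, and its Pauli matrix elements on $S$ are those of $\cB$. Set $\cB_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\cB|_{S'}$, so that $\cB=\sum_S\cB_S$ and $\cB_\emptyset=0$. A map acting on $Y$ contributes only to sets $S\subseteq Y$. Since $\cB$ is a sum of commutators of overlapping terms, only sets of diameter at most $2$ occur.
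\end{proof}

For commutators we always use the decomposition in (d).

\begin{lemma}[Forward and backward continuation]\label{lem:cont}
There are $b>1$ and real polynomials $q_r$ of degree at most $r$, depending only on $s,d,\tau$, with the following property. Let $x\in\Theta$, and suppose $\|\cL_x^kY\|\le A\,k!(4\Lambda)^k$ for all $k\ge0$. Then $\|e^{z\cL_x}Y\|\le2A$ for complex $z$ within distance $1/(8\Lambda)$ of $[0,\infty)$. Moreover, for $t_0,t_1\ge0$ with $|t_1-t_0|\le2\tau$,
\begin{equation}
 \big\|q_r\big((t_1-t_0)\cL_x\big)e^{t_0\cL_x}Y-e^{t_1\cL_x}Y\big\|\le CAb^{-r}.
\end{equation}
\end{lemma}

\begin{proof}
For the first claim, expand around a point $t\ge0$ and use (P2). By Ref.~\cite[Lemma~2.2.3]{Barvinok}, for every neighborhood of $[0,1]$ there are $b>1$ and a real polynomial $\phi$ with $\phi(0)=0$ and $\phi(1)=1$ that maps $\{|w|\le b\}$ into that neighborhood. Choose the neighborhood of radius $1/(16\Lambda\tau)$. Let $q_r(z)$ be the sum of the coefficients of $w^0,\dots,w^r$ in $e^{z\phi(w)}$. The error to be bounded is the Taylor remainder at $w=1$ of $e^{(t_0+(t_1-t_0)\phi(w))\cL_x}Y$. This function is bounded by $2A$ on $|w|\le b$, so Cauchy's estimate applies.
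\end{proof}

If $O$ is supported in a ball of constant radius, then $\cL_x^kO$ has at most $C^{k+1}$ Pauli components. Indeed, each component lies on a connected cluster of at most $k$ terms attached to the ball. Taking $t_0=0$ and $r=\mathcal O(\log(2/\xi))$ therefore computes $\ip Q{e^{T\cL_x}O}$ to error $\xi\|O\|$ in time $\mathrm{poly}(1/\xi)$.

\section{Sampling analytic responses below the Nyquist rate}\label{app:sampling}

Constants in this appendix depend only on the analytic domain and on the number of functions.

\begin{lemma}[Cartan estimate]\label{lem:cartan}
Let $G$ be analytic with $|G|\le1$ on the $\varrho$-neighborhood $\Omega$ of $[0,h]$. Suppose $|G(z_0)|\ge e^{-A}$ at a point within distance $\varrho/2$ of $[0,h]$. For $0<\delta<1$, we have $|G(t)|\ge e^{-CA\log(e/\delta)}$ on $[0,h]$ outside a set of measure at most $\delta h$.
\end{lemma}

\begin{proof}
Write $-\log|G|=H+\sum_ig(\cdot,z_i)$, where $H\ge0$ is harmonic, $g$ is the Green function of $\Omega$, and $z_i$ are the zeros. Harnack's inequality gives $H\le CA$ on $[0,h]$. For $t\in[0,h]$ and every pole $z$,
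\[
 g(t,z)\le Cg(z_0,z)\big(1+\log_+|t-z|^{-1}\big).
\]
For $z$ at distance at least $3\varrho/4$ from the segment this is again Harnack's inequality. For the other $z$ it holds because $g(z_0,z)$ is bounded below. Thus $-\log|G(t)|\le CA(1+\psi(t))$, where $\psi(t)=\sum_ip_i\log_+|t-z_i|^{-1}$, $p_i\ge0$ and $\sum_ip_i\le1$. By convexity, $e^{\psi/2}\le1+\sum_ip_i|t-z_i|^{-1/2}$, whose integral is at most $C$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Quantitative Vandermonde bound]\label{lem:vandermonde}
Let $g_1,\dots,g_j$ be power series with coefficients of modulus at most $1$. For a set $\mathbf n$ of $j$ nonnegative integers, let $|\mathbf n|$ be its sum and $\Delta_{\mathbf n}$ the corresponding minor of the coefficient matrix. Suppose $|\Delta_{\mathbf n}|\ge e^{-u}$ for some $|\mathbf n|\le u$, where $u\ge1$ is an integer. Then $G(z)=\det[g_i(kz)]_{i,k=1}^j$ has a Taylor coefficient of order at most $u$ and modulus at least $e^{-Cu^3}$.
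\end{lemma}

\begin{proof}
By Cauchy--Binet, the coefficient of $z^l$ is $\sum_{|\mathbf n|=l}\Delta_{\mathbf n}V_{\mathbf n}$, where $V_{\mathbf n}=\det[k^{n_i}]$. This generalized Vandermonde determinant is a nonzero integer of modulus at most $j!\,j^l$. We find an order at which one minor dominates.

Let $p_l=\max_{|\mathbf n|=l}|\Delta_{\mathbf n}|\le j!$, with $p_l=0$ if there is no such set. Put $\mu=C_0u$ with $C_0=C_0(j)$ large, and choose $l\in\{0,\dots,2u\}$ maximizing $p_le^{\mu(2u-l)^2}$. The maximum is at least $e^{-u+\mu u^2}>j!\,e^{\mu(u-1)^2}$. Hence $l\le u$ and $p_l\ge e^{-u-3\mu u^2}$. Maximality also gives
\begin{equation}\label{eq:concave}
 p_{l-h}\,p_{l+h}\le e^{-2\mu}p_l^2\qquad(1\le h\le l).
\end{equation}
Let $\mathbf n$ attain $p_l$, let $\mathbf n'\neq\mathbf n$ have the same sum, and pick $i\in\mathbf n\setminus\mathbf n'$. The Pl\"ucker relation reads
\[
 \Delta_{\mathbf n}\Delta_{\mathbf n'}=\sum_{i'\in\mathbf n'\setminus\mathbf n}\pm\,\Delta_{(\mathbf n\setminus\{i\})\cup\{i'\}}\,\Delta_{(\mathbf n'\setminus\{i'\})\cup\{i\}}.
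\]
The two sets in each product have sums $l\pm(i'-i)$ with $i'\ne i$. Equation~\eqref{eq:concave} therefore yields $|\Delta_{\mathbf n'}|\le je^{-2\mu}p_l$. The total contribution of all $\mathbf n'\ne\mathbf n$ is at most $(u+1)^jj!\,j^{u+1}e^{-2\mu}p_l\le p_l/2$. So the coefficient of $z^l$ has modulus at least $p_l/2$.
\end{proof}

\begin{theorem}[Sampling theorem]\label{thm:sampling}
Let $f$ be an analytic $\C^m$-valued function with $\|f\|_2\le1$ on the $\varrho$-neighborhood of $[0,2m\tau]$, and let $\epsilon_0,\delta\in(0,1)$. For $T\in[\tau,2\tau]$ outside a set of measure at most $\delta\tau$, all $y\in\C^m$ satisfy
\begin{equation}
 |f'(0)\cdot y|\le\epsilon_0\|y\|_2+\Gamma_0\max_{1\le k\le m}|f(kT)\cdot y|.
\end{equation}
Here $\Gamma_0=\exp(C\log^p(e/\delta))$, with $p=3^{m+1}$ and $C=C(m,\varrho,\tau,\epsilon_0)$.
\end{theorem}

No linear independence of the components is assumed. This matters because coefficients at the edge of a patch may be almost invisible.

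\begin{proof}
Rescale time so that $\varrho=1$. The Taylor coefficients $f_n$ then have norm at most $1$. Define $\mathsf T:\C^m\to\ell^2$ by $\mathsf Ty=(2^{-n}f_n\cdot y)_{n\ge0}$. Both $|f'(0)\cdot y|$ and $\sup_{|z|\le1/4}|f(z)\cdot y|$ are at most $2\|\mathsf Ty\|$. Apply Lemma~\ref{lem:cartan} with $z_0$ a maximum point of $|f\cdot y|$ on the segment, and with an exceptional set too small to cover the segment's part in $[0,1/4]$. This gives a constant $\alpha\in(0,1]$ such that
\begin{equation}\label{eq:twoconstants}
 \max_{0\le t\le2m\tau}|f(t)\cdot y|\le2\|\mathsf Ty\|^\alpha\qquad(\|y\|_2\le1).
\end{equation}

Let $\lambda=\log(e/\delta)$, $u_0=1$ and $u_{i+1}=C_*u_i^3\lambda$, with $C_*>1$ chosen below. One of the $m+1$ intervals $[e^{-u_{i+1}},e^{-u_i})$, $0\le i\le m$, contains no singular value of $\mathsf T$. Write $u=u_i$ and $u'=u_{i+1}$. Let $e_1,\dots,e_j$ be orthonormal right singular vectors for the singular values at least $e^{-u}$. Split a unit vector as $y=y'+y''$, with $y'$ in their span and $y''$ orthogonal to it. Then $\|\mathsf Ty''\|\le e^{-u'}$, and
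\begin{equation}\label{eq:split}
 |f'(0)\cdot y|\le\|y'\|_2+2e^{-u'}.
\end{equation}
If $j=0$, then $y'=0$. Otherwise put $g_i=f\cdot e_i$. Cauchy--Binet gives $\sum_{\mathbf n}4^{-|\mathbf n|}|\Delta_{\mathbf n}|^2\ge e^{-2ju}$. Since $|\Delta_{\mathbf n}|\le j!$, some $\mathbf n$ with $|\mathbf n|\le Cu$ has $|\Delta_{\mathbf n}|\ge e^{-Cu}$.

The determinant $G(z)=\det[g_i(kz)]$ is analytic and bounded by $j!$ on the $1/m$-neighborhood of $[0,2\tau]$. By Lemma~\ref{lem:vandermonde} and Cauchy's estimate, $|G|\ge e^{-Cu^3}$ somewhere on $|z|=1/(2m)$. Lemma~\ref{lem:cartan} gives $|G(T)|\ge e^{-Cu^3\lambda}$ outside a set of measure at most $\delta\tau$, which does not depend on $y$. For the remaining $T$, Cramer's rule and Eq.~\eqref{eq:twoconstants} imply
\[
 \|y'\|_2\le e^{Cu^3\lambda}\max_k|f(kT)\cdot y'|
 \le e^{Cu^3\lambda}\Big(\max_k|f(kT)\cdot y|+2e^{-\alpha u'}\Big).
\]
The constant $C$ here is independent of $C_*$. Choose $C_*$ so that $2e^{Cu^3\lambda-\alpha u'}+2e^{-u'}\le\epsilon_0$, and substitute into Eq.~\eqref{eq:split}. Finally, the recursion gives $u^3\lambda\le C\lambda^{3^{m+1}}$.
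\end{proof}

\section{Measurement of commutation responses}\label{app:measure}

Let $\rho_0$ be a fixed product state and $\rho_t(O)=\rho_0(\Phi_tO)$. Let $w$ be the symmetric tent function on $[0,t_{\rm w}]$ with integral one, where $t_{\rm w}\ge1+16\tau$. The random wait of Sec.~\ref{sec:exp} consists of $j$ gates with probability proportional to $w(jT)$. We compare the state $\sigma_T$ that it prepares with a state $\sigma$ that does not depend on $T$:
\begin{equation}
 \sigma_T=\frac{\sum_jw(jT)\rho_{jT}}{\sum_jw(jT)},\qquad \sigma=\int w(t)\rho_t\,dt .
\end{equation}

\begin{lemma}[Stroboscopic averaging]\label{lem:average}
Every $O$ satisfies $|\sigma(\cL O)|\le4\|O\|/t_{\rm w}$. If $O_T$ is continuously differentiable in $T$, and $O_T$, $\partial_TO_T$, $\cL O_T$ and $\cL\partial_TO_T$ have norm at most $A$ on $[\tau,2\tau]$, then
\begin{equation}
 \int_\tau^{2\tau}|\sigma_T(O_T)-\sigma(O_T)|\,dT\le CA\,t_{\rm w}^{-1/2}.
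\end{equation}
\end{lemma}

\begin{proof}
The first claim is integration by parts with $\int|w'|=4/t_{\rm w}$. Also $|T\sum_jw(jT)-1|\le4T/t_{\rm w}$, so we may replace $\sigma_T$ by $T\sum_jw(jT)\rho_{jT}$.

For fixed $O$, put $g_O(t)=w(t)\rho_t(O)$. This function is continuous, piecewise smooth and compactly supported. Poisson summation gives
\[
 T\sum_jg_O(jT)-\int g_O=\sum_{l\ne0}\widehat g_O(2\pi l/T).
\]
By Cauchy--Schwarz and Plancherel,
\[
 \int|\widehat g_O|\le C(\|g_O\|_2+\|g_O'\|_2)\le C(\|O\|+\|\cL O\|)\,t_{\rm w}^{-1/2}.
\]
Hence $H=|\widehat g_{O_\tau}|+\int_\tau^{2\tau}|\widehat g_{\partial_TO_T}|\,dT$ dominates every $|\widehat g_{O_T}|$ and has integral at most $CA\,t_{\rm w}^{-1/2}$. The substitution $\omega=2\pi l/T$ yields
\[
 \sum_{l\ne0}\int_\tau^{2\tau}H(2\pi l/T)\,dT
 \le C\int H(\omega)\sum_{\substack{l\ge1\\ |\omega|\tau/2\pi\le l\le|\omega|\tau/\pi}}\frac1l\;d\omega
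 \le C\int H .\qedhere
\]
\end{proof}

\begin{theorem}[Measured equations force commutation]\label{thm:test}
Let $V$ be a set of $n$ qubits and let $\epsilon_0,\xi,\delta\in(0,1)$. Define $\Gamma$ by Eq.~\eqref{eq:Gamma}, with $C$ depending also on $\epsilon_0$. Outside a set of periods of measure at most $\delta\tau$, an experiment with $\Gamma/\xi^2$ shots of at most $\Gamma/\xi^2$ gates each produces sets $\cS_v$, $v\in V$. Each is defined by a constant number of linear inequalities in the coordinates $\cA_v$. With probability at least $1-\delta$, for all $v\in V$:
\begin{enumerate}
\item[(i)] $\cS_v$ contains every $x$ with $\max_{a\in\cA_v}|x_a-\theta_a|\le\xi/\Gamma$;
\item[(ii)] every $x\in\cS_v\cap[-2,2]^M$ satisfies $\zeta_v(x)\le\epsilon_0\max_{a\in\cA_v}|x_a-\theta_a|+\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a precision $\eta\in(0,1)$ and set $t_{\rm w}=(Cn/\delta\eta)^2$. For each of the at most $Cn$ triples $(v,P,Q)$, define $f$ by Eq.~\eqref{eq:response} with the state $\sigma$. Thus $f$ does not depend on $T$. By Lemmas~\ref{lem:local}(a) and~\ref{lem:cont}, it is analytic and bounded by $C$ within distance $1/(8\Lambda)$ of $[0,\infty)$. Apply Theorem~\ref{thm:sampling} to $f/C$, with parameters $\epsilon_0/C$ and $\delta/Cn$. Outside a set of periods of measure $\delta\tau/2$, Eq.~\eqref{eq:slope} then gives, for all $x$ and $v\in V$,
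\begin{equation}\label{eq:testbound}
 \zeta_v(x)=\zeta_v(x-\theta)\le\epsilon_0\max_{a\in\cA_v}|x_a-\theta_a|+\Gamma_0\max_{P,Q,\,k\le m}|f(kT)\cdot(x-\theta)|.
\end{equation}
Here $\Gamma_0$ has the form of Eq.~\eqref{eq:Gamma} and does not depend on $\eta$.

A bounded map acting on $B_5(v)$ increases $N_v$ by at most a constant factor, because it commutes with $E_i$ for $i\notin B_5(v)$. So Lemma~\ref{lem:local}(a)--(c) shows that $O_T=O_a(kT)$ satisfies the hypothesis of Lemma~\ref{lem:average} with $A=C$. By Markov's inequality, outside a further set of measure $\delta\tau/2$, every $\sigma_T(O_a(kT))$ is within $\eta$ of $f_a(kT)$. The protocol of Sec.~\ref{sec:exp} and Hoeffding's inequality give estimates $\widehat f_a(kT)$ with total error at most $2\eta$, using $Cn\eta^{-2}\log(2n/\delta)$ shots.

Equation~\eqref{eq:sumrule} and Lemma~\ref{lem:average} give $|f(kT)\cdot\theta|\le4/t_{\rm w}\le\eta$. Define
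\[
 \cS_v=\{x:|\widehat f(kT)\cdot x|\le C'\eta\ \text{for all }P,Q\text{ and }k\le m\}.
\]
For a large constant $C'$, this set contains every $x$ within $\eta$ of $\theta$ on $\cA_v$. For $x\in\cS_v\cap[-2,2]^M$, the last term of Eq.~\eqref{eq:testbound} is at most $C\Gamma_0\eta$. Choose $\eta=\xi/(C\Gamma_0)$, and absorb the powers of $\Gamma_0$ and $n/\delta$ into $\Gamma$.
\end{proof}

\section{Projected response contraction at a long period}\label{app:contraction}

\begin{lemma}[One step]\label{lem:step}
There are $c=c(s,d)\in(0,1)$ and $r_0=r_0(s,d,\tau)$ with the following property. Let $x,x'\in\Theta$ and $y=x'-x$, with $\|y\|_\infty\le3c/\tau$. For $T\in[\tau,2\tau]$, $v\in X_a$ and $q=q_{r_0}$,
\begin{equation}
 \Big|T^{-1}\mathsf C_a\big((e^{T\cL_{x'}}-e^{T\cL_x})\,q(-T\cL_x)\big)-y_a\Big|
 \le\tfrac18\|y\|_v+C\,\big|[\cL_x,\cL_{x'}]\big|_v .
\end{equation}
\end{lemma}

\begin{proof}
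Write $\Psi_t=e^{t\cL_x}$ and $\cB=[\cL_x,\cL_y]=[\cL_x,\cL_{x'}]$. Take $c\le1/(24\Lambda)$, so that $2\Lambda T\|y\|_\infty\le1/2$. Together with $(j+k)!\le2^{j+k}j!\,k!$, this makes every series below converge by Lemma~\ref{lem:local}(a). Fix $P\in\cP_{B_2(v)}$ and put
\[
 O=q(-T\cL_x)P,\qquad Y=(e^{T\cL_y}-1)P.
\]

We first factor the gate. Differentiation gives
\[
 \frac d{dt}\,e^{(T-t)\cL_{x'}}\Psi_te^{t\cL_y}=e^{(T-t)\cL_{x'}}[\Psi_t,\cL_y]e^{t\cL_y},
 \qquad
 [\Psi_t,\cL_y]=\int_0^t\Psi_{t-t'}\cB\,\Psi_{t'}\,dt'.
\]
The operator $O$ is bounded and supported in $B_{r_0+2}(v)$, so $N_v(e^{t\cL_y}O)\le C$ for $0\le t\le T$. By (P2) and Lemma~\ref{lem:local}(b),(c),
\[
 \|e^{T\cL_{x'}}O-\Psi_Te^{T\cL_y}O\|\le C|\cB|_v.
\]
Next, $[\cL_y^j,\cL_x^k]$ is a sum of $jk$ words. Each has one factor $-\cB$, $j-1$ factors $\cL_y$ and $k-1$ factors $\cL_x$. Summing over $j$ gives $\|[e^{T\cL_y},\cL_x^k]P\|\le C|\cB|_v$ for $k\le r_0$. Therefore
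\begin{equation}\label{eq:step1}
 \big\|(e^{T\cL_{x'}}-\Psi_T)O-q(-T\cL_x)\Psi_TY\big\|\le C|\cB|_v.
\end{equation}

We now undo $\Psi_T$. Lemma~\ref{lem:local}(a) gives a constant $C'=C'(s,d)$ such that
\[
 \|\cL_x^kY\|\le C'T\|y\|_v\,k!(4\Lambda)^k,\qquad
 \|Y-T\cL_yP\|\le C'T^2\|y\|_\infty\|y\|_v.
\]
Since $T\|y\|_\infty\le6c$, the second bound is at most $T\|y\|_v/32$ for small $c=c(s,d)$. By the first bound and Lemma~\ref{lem:cont}, with $t_0=T$ and $t_1=0$, a large constant $r_0$ gives $\|q(-T\cL_x)\Psi_TY-Y\|\le T\|y\|_v/32$. Add these two errors to Eq.~\eqref{eq:step1} and apply (P3).
\end{proof}

\section{Rigidity of anisotropic spin models}\label{app:rigid}

We prove Theorem~\ref{thm:rigid}. Let $\fg$ be the Lie algebra of traceless linear maps on $2\times2$ matrices. Then $\fg=\fl\oplus\fr\oplus\fl\fr$, where $\fl$ and $\fr$ are the commuting copies of $\mathfrak{sl}_2$ acting by left and right multiplication. Put $\fs=\fl\oplus\fr$. Since $\fs$ generates the full algebra of maps, no nonzero element of $\fg$ commutes with it.

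Every superoperator decomposes uniquely as $\cX=\sum_S\cX^S$ with $\cX^S\in\bigotimes_{i\in S}\fg$. In the absence of two-qubit dissipators, $\cL^{ij}=i[H_{ij},\cdot\,]$. Because $J^{ij}$ is invertible, this is a tensor of full rank in $\fs\otimes\fs$.

\begin{lemma}\label{lem:kernels}
Assume that there are no two-qubit dissipators.
\begin{enumerate}
\item[(a)] On a path $i,j,k$, suppose that $[\cL^{ij},\cX^{jk}]+[\cL^{jk},\cX^{ij}]=0$ and that $\cX^{ij}(I)$ has no weight-two part. Then $(\cX^{ij},\cX^{jk})$ is a multiple of $(\cL^{ij},\cL^{jk})$.
\item[(b)] On an edge $ij$, suppose that $[\cL^{ij},\cX^i+\cX^j]=0$ and that $\cX^i(I)$ and $\cX^j(I)$ have no traceless part. Then $\cX^i=\cX^j=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Contract sites $i$ and $k$ with arbitrary functionals. The contractions $a$ of $\cL^{ij}$ and $b$ of $\cL^{jk}$ range over $\fs$. If $a=0$, the contraction of $\cX^{ij}$ commutes with $\fs$ and vanishes, and likewise on the other edge. So $\cX^{ij}=(1\otimes\alpha)\cL^{ij}$ and $\cX^{jk}=(\beta\otimes1)\cL^{jk}$ for linear maps $\alpha,\beta:\fs\to\fg$ with
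\begin{equation}\label{eq:lie}
 [a,\beta b]=[\alpha a,b]\qquad(a,b\in\fs).
\end{equation}
For maps on $\C^3$, the identity $a\times\beta b=\alpha a\times b$ forces $\alpha$ and $\beta$ to be the same scalar. Indeed, its dot product with $a$ shows that $\alpha a$ is parallel to $a$ for all $a$, and the identity then determines $\beta$.

Under $\fl$, the space $\fg$ consists of $\fr$ and four copies of the adjoint representation. Hence, for $a\in\fl$,
\[
 \alpha a=au+\alpha_0a,\qquad\beta a=au+\beta_0a,
\]
with a fixed $u\in\C\oplus\fr$ and with $\alpha_0a,\beta_0a\in\fr$. The same holds on $\fr$, with some $u'\in\C\oplus\fl$ and remainders in $\fl$. For $a\in\fl$ and $b\in\fr$, Eq.~\eqref{eq:lie} becomes
\[
 [a,u']b+[a,\beta_0b]=a[u,b]+[\alpha_0a,b].
\]
Its $\fl$ and $\fr$ components, and the analogous equation with $\fl$ and $\fr$ exchanged, give $\alpha_0=\beta_0=0$. Its $\fl\fr$ component makes $[a,u']$ parallel to $a$ for all $a\in\fl$, so $u'$ is a scalar. Similarly $u$ is a scalar. Finally, $\cX^{ij}(I)=i(u-u')H_{ij}$ forces $u=u'$.

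(b) The equation and the full rank of $\cL^{ij}$ imply $[\cX^i,\fs]\subseteq\fs$. Since $[\fl\fr,\fs]\subseteq\fl\fr$, the $\fl\fr$ component of $\cX^i$ commutes with $\fs$ and vanishes. The condition on $\cX^i(I)$ then gives $\cX^i=[h_i,\cdot\,]$ with $h_i$ traceless, and likewise at $j$. Thus $[h_i+h_j,H_{ij}]=0$. In Pauli coordinates this reads $R_iJ=JR_j$, where $R_i,R_j$ are the antisymmetric matrices of $[h_i,\cdot\,]$ and $[h_j,\cdot\,]$. Combining this with its transpose shows that $R_i$ commutes with $JJ^{\mathsf T}$. That matrix is real symmetric with simple spectrum, so $R_i$ is both diagonal and antisymmetric in its eigenbasis. Hence $R_i=0$, and then $R_j=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The hypotheses of Lemma~\ref{lem:kernels} define two linear systems with kernels of dimension one and zero. They depend continuously on couplings in a compact set, so their nonzero singular values are bounded below in terms of $\gamma$. This persists under small two-qubit dissipators, because $(\cL^{ij},\cL^{jk})$ always solves the first system.

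\emph{(R1).} Let $\cX=\cL_x$ and $\zeta=\max_{u\in B_4(v)}\zeta_u(x)$. By Lemma~\ref{lem:local}(d), each component $[\cL,\cX]^S$ with $S$ meeting $B_4(v)$ is $\mathcal O(\zeta)$. As the graph has no triangles, the component on a path $i,j,k$ is $[\cL^{ij},\cX^{jk}]+[\cL^{jk},\cX^{ij}]$. Also, $\cX(I)=0$ shows that $\cX^{ij}(I)$ has no weight-two part. Apply part (a) along adjacent edges. Since $\|\cL^e\|$ is bounded below, we obtain one $\lambda\in\C$ with $\cX^e=\lambda\cL^e+\mathcal O(\zeta)$ for all edges meeting $B_4(v)$.

Replace $\cX$ by $\cX-\lambda\cL$. For $i\in B_3(v)$ and a neighbor $j$, the component $[\cL,\cX]^{ij}$ and the weight-one parts of $\cX(I)=0$ give the hypotheses of (b) up to $\mathcal O(\zeta)$. So the sum $\cX'$ of all components meeting $B_3(v)$ is $\mathcal O(\zeta)$. For $P\in\cP_{B_3(v)}$, the identity $\cX(I)=0$ gives $\cX P=\cX'P-P\,\cX'(I)=\mathcal O(\zeta)$. By (P3), $x_a-\lambda\theta_a=\mathcal O(\zeta)$ whenever $X_a$ meets $B_1(v)$. Take real parts.

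\emph{(R2).} By (P1), only diagonal dissipators contribute to $\ip P{\cL P}$. Summing over the three Paulis at $v$ gives at most $-4\gamma$. So for one of them, $F(t)=\ip P{\Phi_tP}$ has $F'(0)\le-\gamma$. Suppose $F(t)>1-\kappa$ for some $t\in[c/2,c+4\tau]$, where $\sqrt\kappa\le c/2$. Since $F\le1$ and $|F''|\le\|\cL^2P\|\le C$, expanding $F(t\pm\sqrt\kappa)$ gives $|F'(t)|\le C\sqrt\kappa$.

On the other hand, $Z=\Phi_tP-P$ satisfies $\ip ZZ\le2\kappa$ and $F'(t)-F'(0)=\ip P{\cL Z}$. By (P1), each term within distance $R$ of $v$ contributes at most $2\sqrt{2\kappa}$. The remaining terms contribute at most $C2^{-R}$ in total, by Lemma~\ref{lem:local}(b),(c). Choosing $R$ large and then $\kappa$ small contradicts $F'(0)\le-\gamma$.
\end{proof}

\section{Algorithms and resource accounting}\label{app:alg}

\noindent\textbf{Algorithm 1: projected response contraction.} Set $\xi=\epsilon/C$, $\ell=\lceil\log_2(1/\xi)\rceil$, $V=B_\ell(U)$ and $V^+=B_{\ell+5}(U)$.
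\begin{enumerate}
\item Obtain $\cS_v$ for $v\in V$ from Theorem~\ref{thm:test}, with a small constant $\epsilon_0$.
\item For $v\in V$, estimate $\ip Q{\Phi_TP}$ to error $\xi$ for all $Q\in\cP_{B_2(v)}$ and $P\in\cP_{B_{r_0+2}(v)}$. Call the estimates $\widehat\Phi$.
\item Let $\cC$ be the set of $x\in\Theta\cap\bigcap_{v\in V}\cS_v$ such that $|x_a-\theta^0_a|\le2c/\tau$ if $X_a\subseteq V^+$, and $x_a=0$ otherwise. Choose any $x\in\cC$.
\item Repeat Eq.~\eqref{eq:iteration} $\lceil\log_2(6/\epsilon)\rceil$ times. Compute $z_a$ when $X_a$ meets $V$, centering $\mathsf C_a$ at a site of $X_a$ nearest to $U$, and set $z_a=x_a$ otherwise. Project in the norm $\|\cdot\|_U$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:calibration}]
Give steps 1 and 2 failure probability $\delta/2$ each, and assume that both succeed. Let $\bar\theta$ keep the coordinates of $\theta$ supported in $V^+$. For $u\in V$, all terms in $\cA_u$ are supported in $V^+$. Hence $\bar\theta\in\cC$ by (P2) and Theorem~\ref{thm:test}(i).

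Let $x\in\cC$ and $y=\bar\theta-x$, so that $\|y\|_\infty\le3c/\tau$. For $u\in V$, the matrix elements of $[\cL_x,\cL_{\bar\theta}]$ on $B_2(u)$ equal those of $[\cL_x,\cL]$. By Theorem~\ref{thm:test}(ii), they are at most $16\epsilon_02^{\dist(U,u)}\|y\|_U+\xi$. For $u\notin V$ they are at most $C$. Lemma~\ref{lem:local}(d) and the triangle inequality for distances give
\[
 2^{-\dist(U,v)}\big|[\cL_x,\cL_{\bar\theta}]\big|_v\le C\big(\epsilon_0\|y\|_U+\xi+2^{-\ell}\big).
\]

Apply Lemma~\ref{lem:step} with $x'=\bar\theta$, noting that $2^{-\dist(U,v)}\|y\|_v\le\|y\|_U$. Replacing $e^{T\cL_{\bar\theta}}$ by $\Phi_T$ changes $z_a$ by at most $C\|\theta-\bar\theta\|_v\le C2^{\dist(U,v)-\ell}$, by Duhamel's formula and Lemma~\ref{lem:local}(b),(c). Statistical error, and classical evaluation of $e^{T\cL_x}$ to precision $\xi$, add $C\xi$. Coordinates that are not updated have weighted error at most $3\cdot2^{-\ell}$. None of these constants depends on $\epsilon_0$. Choosing $\epsilon_0$ small therefore yields
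\[
 \|z-\bar\theta\|_U\le\tfrac14\|x-\bar\theta\|_U+C\xi.
\]
Since $\bar\theta\in\cC$, a projection that is optimal to within $\xi$ at most doubles this error and adds $\xi$. Each round thus halves $\|x-\bar\theta\|_U$ up to an additive $C\xi$. The initial error is at most $3$, so the final error is at most $\epsilon$. Coordinates meeting $U$ have weight one and agree in $\theta$ and $\bar\theta$.

Theorem~\ref{thm:test} dominates the experimental cost, and its exceptional set does not depend on $\theta^0$. Each round needs $\mathcal O(n)$ classical evaluations as in Appendix~\ref{app:taylor}, and one semidefinite program in $\mathcal O(n)$ variables. Raising the diagonal dissipative coordinates of $\bar\theta$ in $V^+$ by $\xi/C\Gamma$ gives the center of a ball of comparable radius inside $\cC$, since $K$ has boundedly many entries per row. The ellipsoid method therefore returns feasible, nearly optimal points in polynomial time.
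\end{proof}

\noindent\textbf{Algorithm 2: initialization for a rigid generator.} Choose a constant $r_1$ for which the error in Lemma~\ref{lem:cont} is at most $\kappa/4$ when $Y$ is a one-qubit Pauli. Use Theorem~\ref{thm:test} on $B_{r_1+1/\kappa}(V^+)$, with $\xi=\epsilon_0$ a small constant. For each $v\in V^+$:
\begin{enumerate}
\item Estimate the matrix elements of $\Phi_T$ on $B_{r_1}(v)$ to error $\epsilon_0$. Let $J$ index the terms meeting $B_{r_1}(v)$.
\item Enumerate the vectors $x$ on the coordinates $\bigcup_{u\in B_{r_1+1/\kappa}(v)}\cA_u$ with entries in $[-1,1]\cap(\epsilon_0/\Gamma)\mathbb Z$.
\item Keep those that lie in all these $\cS_u$ and satisfy $\ip P{\widehat\Phi\,q_{r_1}(-T\cL_x)P}\ge1-\kappa/2$ for the three Paulis at $v$. Choose one minimizing $\|x_J\|_\infty$, and use it as the guess for the terms containing $v$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
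Implied constants may now depend on $\kappa$, but not on $\epsilon_0$. The operator $q_{r_1}(-T\cL_x)P$ is a polynomial in $x_J$ with bounded degree and coefficients. Round $\theta$ to the grid, towards zero. This vector lies in the sets $\cS_u$ by Theorem~\ref{thm:test}(i). It passes the remaining test by Lemma~\ref{lem:cont} with $t_0=T$ and $t_1=0$. So the chosen $x$ exists and has $\|x_J\|_\infty\le\|\theta_J\|_\infty$.

Theorem~\ref{thm:test}(ii) gives $\zeta_u(x)\le3\epsilon_0$ on $B_{r_1+1/\kappa}(v)$. By (R1), for each $u\in B_{r_1}(v)$ there is $\lambda_u$ with $x_a=\lambda_u\theta_a+\mathcal O(\epsilon_0)$ on the terms meeting $B_1(u)$. By (R2) at $t=c/2$ and the bound $\|\Phi_tP-P\|\le t\|\cL P\|$, every qubit lies in a term with $|\theta_a|\ge\kappa/d$. Neighboring values of $\lambda_u$ therefore differ by $\mathcal O(\epsilon_0)$. Together with the norm bound, this gives
\[
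 x_J=\lambda\theta_J+\mathcal O(\epsilon_0)\quad\text{for some }\lambda\in[-1,1].
\]
Apply Lemma~\ref{lem:cont} to $\theta$, with $t_0=T$ and $t_1=(1-\lambda)T\in[0,4\tau]$. For all three Paulis at $v$,
\[
 \ip P{\Phi_{(1-\lambda)T}P}\ge1-\tfrac34\kappa-\mathcal O(\epsilon_0)>1-\kappa .
\]
Condition (R2) forces $(1-\lambda)T<c/2$. Hence $\|x_J-\theta_J\|_\infty\le c/(2\tau)+\mathcal O(\epsilon_0)\le c/\tau$ for small $\epsilon_0$.

Algorithm~1 uses the guess only on terms supported in $V^+$, so it now applies. Each grid has $\Gamma^{\mathcal O(1)}$ points. Split $\delta$ between the two algorithms and enlarge $C$.
\end{proof}

\begin{proposition}[Limitations]\label{prop:lower}
Fix $\tau\ge\pi$ and $\delta\le1/20$, and let $\epsilon$ be sufficiently small. No algorithm has the success guarantee of Theorem~\ref{thm:calibration} with $c$ replaced by $\pi$. For $U=[N]$, any algorithm with the guarantee of Theorem~\ref{thm:calibration} uses $\Omega(N/\epsilon)$ gates in the worst case.
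\end{proposition}

\begin{proof}
The guarantee implies failure probability at most $1/10$ when $T$ is uniform and $\theta$ is drawn independently from any admissible distribution.

For the first claim, take one qubit with Hamiltonian $hZ$, with $h$ uniform in $[-\pi/\tau,\pi/\tau]$ and guess $0$. The pairs $\{h,h+\pi/T\}$ with $-\pi/T\le h<0$ are disjoint and cover at least half of this interval. The two members of a pair give the same gate, so the failure probability is at least $1/4$.

For the second claim, give qubit $i$ a field of strength $\pi/t_i$, where $t_i=\tau(1+i/N)$. An independent fair bit decides whether the field points along $Z$ or is tilted so that its $X$ coefficient is $3\epsilon$. The guess is the untilted Hamiltonian. For every $T$, some $i$ has $|T-t_i|\le\tau/N$. The two possible gates on that qubit then differ by $\mathcal O(\epsilon/N)$ in diamond norm. Determining its bit requires $\Omega(N/\epsilon)$ uses of the gate, by the triangle inequality over successive uses.
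\end{proof}

\end{document}
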